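\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\re}{Re}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\near}{\mathrm{near}}
\newcommand{\far}{\mathrm{far}}

\title{Scaling, Processing and Squaring: Nearly Optimal Product Counts for the Exponential of Perturbed Diagonal Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of dense matrix products needed to approximate $e^{D+B}$, where $D$ is a given complex diagonal matrix and $B$ is an arbitrary matrix with $\|B\|\le\beta$, $\beta\ge1$. Arithmetic is exact, linear operations are not counted, and the tolerance $u\le 1/4$ is relative to the logarithmic norm bound for the exponential. We show that
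\[
 \log_2\beta+\cO\big((\log\log(\beta/u))^2\big)
\]
products suffice. The constant is absolute: it does not depend on the dimension, on the norm of $D$, or on gaps in its spectrum. For every diagonal $D$, any scheme made of products and linear operations needs at least $\log_2\beta-4$ products, and at least $(1-o(1))\log_2\log_2(1/u)$ as $u\to0$. Splitting methods with commutators of bounded depth, modified squarings included, need $\log_2\|D\|-\cO(1)$ products in the worst case over $D$ and the dimension, even for $\beta=1$. The new method reduces the matrix to band form by a Newton iteration in which the Sylvester equations between all pairs of distant spectral clusters are solved at the same time. The constants are large and the result is of an asymptotic nature.
\end{abstract}

\section{Introduction}

The standard algorithm for the exponential of a dense matrix $A\in\C^{n\times n}$ approximates $e^{A/2^s}$ by a Taylor polynomial or a Pad\'e approximant and squares the result $s$ times \cite{higham,moler}. Its cost is counted in dense matrix products. Much work has gone into evaluating the approximant cheaply (see \cite{paterson,bks} and the references in the latter), but in general about $\log_2\|A\|$ squarings remain.

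Frequently the norm is large only because of a trivial part of the matrix,
\[
 A=D+B,\qquad D=\diag(d_1,\dots,d_n),\qquad \|B\|\ll\|D\|.
\]
Typical examples are a Hamiltonian written in the eigenbasis of its dominant term and a system of weakly coupled fast oscillators. Bader, Blanes and Seydao\u{g}lu \cite{bbs} observed that operations with $D$ cost only $\cO(n^2)$ and may be neglected, and they used this freedom to save squarings. They approximate the scaled exponential by a splitting method, possibly with commutators, and replace some squarings by modified squarings $X\mapsto Xe^{aD}X$. Their schemes improve on Pad\'e methods at low and medium precision, while the advantage disappears at high precision.

This leaves a basic question. If operations with $D$ are free, how many dense products does $e^{D+B}$ require? In particular, can it be obtained, at any precision, for about the price of $e^B$?

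To see where the difficulty lies, consider the first order approximation
\[
 e^{hA}\approx e^{hD}+\int_0^he^{(h-t)D}Be^{tD}\,dt,\qquad h=2^{-s}.
\]
It only rescales the entries of $B$, and its relative error is $\cO(h^2\beta^2)$ if $\|B\|\le\beta$. A tolerance $u$ is therefore reached with $2\log_2\beta+\log_2(1/u)+\cO(1)$ squarings. The dependence on $D$ has gone, but each binary digit now costs a product. The usual remedy is to raise the order. However, the error terms of high order splittings contain commutators with $D$, and these bring $\|D\|$ back.

In this work we show that the dependence on $D$ can be removed while the dependence on the tolerance stays doubly logarithmic. Throughout, $\|\cdot\|$ is the matrix norm induced by a fixed vector norm $\ell^\alpha$, $1\le\alpha\le\infty$, and $\mu$ is the corresponding logarithmic norm. Thus $\|e^{tA}\|\le e^{t\mu(A)}$ for $t\ge0$, and $\mu(D)=\max_j\re d_j$. A \emph{scheme} is a fixed sequence of $n\times n$ matrix products and linear operations whose coefficients may depend on $D$ but not on $B$ (see Section~\ref{sec:cost}). Let $c(D,\beta,u)$ be the least number of products in a scheme whose output $\Phi(B)$ satisfies
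\begin{equation}\label{eq:goal}
 \|\Phi(B)-e^{D+B}\|\le u\,e^{\mu(D+B)}\qquad\text{for all }\|B\|\le\beta .
\end{equation}
In the spectral norm, $u$ is the usual relative error whenever $D+B$ is normal.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For every $n$, every diagonal $D\in\C^{n\times n}$, every $\beta\ge1$ and every $0<u\le1/4$, with $L=\log_2(\beta/u)$,
\begin{equation}\label{eq:main}
 \log_2\Big(\beta+\frac{L}{\log_2L}\Big)-4\ \le\ c(D,\beta,u)\ \le\ \log_2\beta+C(\log_2L)^2 .
\end{equation}
The upper bound is attained with $\cO(n^2)$ additional scalar operations per product.
\end{theorem}

Hence $c(D,\beta,u)=(1+o(1))\log_2\beta$ as $\beta\to\infty$, uniformly in $D$, if $u$ is fixed or decreases like a power of $\beta$. For fixed $\beta$ and $u\to0$, the upper bound is of the order of the square of the lower bound. It also has the same order as Ahrendt's bound \cite{ahrendt} for the exponential of a single number. The methods of \cite{bbs} cannot achieve this, whatever their coefficients. We prove in Theorem~\ref{thm:split} that, on a family of diagonal matrices of growing dimension, they need $\log_2\|D\|-\cO(1)$ products already for $\beta=1$.

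The method has the processed form
\begin{equation}\label{eq:method}
 e^A\approx\big(PKP^{-1}\big)^{2^s},\qquad s=\log_2\beta+\cO\big((\log L)^2\big).
\end{equation}
The processor $P$ removes the couplings between distant eigenvalues of $D$. The kernel $K$ exponentiates what is left on overlapping clusters of eigenvalues, each with its own scalar shift. The main obstacle is that every Newton step for $P$ requires the solution of a Sylvester equation for each pair of distant clusters, and the number of pairs is unbounded. We solve all these equations to $p$ binary digits with $\cO(\log p)$ products. The idea is to center each equation at the larger of its two clusters. Everything that depends on the pair then has the size of the smaller cluster, and all the resulting small products fit into a bounded number of large ones.

Several ingredients are known. Transforming to band form in order to avoid small denominators is the idea of G{\l}azek and Wilson \cite{glazek}. Cluster-dependent shifts are used in the Schur--Parlett algorithm \cite{davies}, and overlapping blocks are used for functions of banded matrices in \cite{cortinovis}. We also use Smith's doubling iteration \cite{smith}, a bound of Bhatia, Davis and McIntosh \cite{bhatia}, and a variant of a degeneration of Strassen \cite{strassen}. Product-based diagonalization of nearly diagonal matrices \cite{kenmoe,khouja} has been analyzed for perturbations that are small compared with the spectral gaps. The randomized method of \cite{banks} needs no gaps, but its cost, in units of a product, grows with $n$ and $\|A\|/u$. In quantum computing, the interaction picture \cite{low} gives a query count governed by $\|B\|$, in a cost model where squaring is not available. We are not aware of an earlier bound of the form \eqref{eq:main}.

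Theorem~\ref{thm:main} is a statement about exact arithmetic. The constant $C$ is large, and we do not claim an improvement over existing software in double precision. The lower bound does not cover algorithms that invert matrices or branch on the entries of $B$.

Section~\ref{sec:cost} fixes the cost model and treats families of small products. Section~\ref{sec:band} describes the band structure and solves the Sylvester equations. The processor and the kernel are built in Section~\ref{sec:proc}, and the error analysis of Section~\ref{sec:error} completes the upper bound. Section~\ref{sec:lower} contains the lower bounds and Section~\ref{sec:concl} the conclusions. The appendix deals with matrices of norm at most one. All constants implied by $\cO(\cdot)$ are absolute.

\section{Computational cost}\label{sec:cost}

\subsection{Schemes}
A scheme with $k$ products computes
\[
 M_0=B,\qquad M_j=\mathcal U_j(M_0,\dots,M_{j-1})\,\mathcal V_j(M_0,\dots,M_{j-1}),\quad j=1,\dots,k,
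\]
and returns $\Phi(B)=\mathcal W(M_0,\dots,M_k)$. Here $\mathcal U_j,\mathcal V_j,\mathcal W$ are affine maps into $\C^{n\times n}$ that do not depend on $B$. For the lower bound they are arbitrary. For the upper bound we only copy, rescale and add entries, with $\cO(kn^2)$ operations in total. This is the order of work neglected in \cite{bbs}.

The working precision is described by $p=2^m$, $m\ge2$. Inverses are replaced by
\begin{equation}\label{eq:neumann}
 S_p(Z)=\sum_{j<p}Z^j=\prod_{k<m}\big(I+Z^{2^k}\big),\qquad (I-Z)S_p(Z)=I-Z^p,
\end{equation}
which costs fewer than $2m$ products. Sums and products written in this way start at index $0$.

\subsection{Computational cost of many small products}
We call a \emph{batch} a family of independent products $X_tY_t$ of square matrices whose orders $b_t$ satisfy $\sum_tb_t^2=\cO(n^2)$. Carried out directly, a batch takes $\cO(\sum_tb_t^3)=\cO(n^3)$ operations. It therefore counts as $\cO(1)$ products under the convention of \cite{bbs}, where costs are compared by operation counts. The next lemma shows that this remains true if only $n\times n$ products are allowed. For equal orders $b_t$ it follows from \cite[Theorem~6.6]{strassen}.

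\begin{lemma}\label{lem:batch}
For every batch and every $\lambda>0$ there is a computation with $\cO(1)$ products of order $n$ and $\cO(n^2)$ linear operations whose outputs tend to the $X_tY_t$ as $\lambda\to0$, uniformly on bounded sets of inputs.
\end{lemma}

\begin{proof}
After padding with zeros, the $b_t$ are powers of two and $\sum b_t^2\le\nu^2$, where $\nu=\cO(n)$ is also a power of two. Collect the products of order $b$ in groups of $\nu/b$, and complete the last group of each order with zeros. Let $b_g$ be the order in group $g$. The complete groups contribute at most $\nu$ to $\sum_gb_g$ and the others at most $2\nu$, so $\sum_gb_g\le3\nu$.

Let $\mathsf X_g$ be the $\nu\times\nu$ block diagonal matrix of the left factors in group $g$, and let $\mathsf Y_g$ be the $\nu\times b_g$ block column of the right factors. We need all products $\mathsf X_g\mathsf Y_g$. Put $o_g=2b_g+4\sum_{g'<g}b_{g'}\le12\nu$. Then $|o_g-o_{g'}|\ge2(b_g+b_{g'})$ for $g\ne g'$.

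Form a $\nu\times13\nu$ matrix $\mathsf X$ by moving the diagonal blocks of each $\mathsf X_g$ to the right by $o_g$ columns. They lie in the disjoint bands $|j-i-o_g|<b_g$. Form a matrix $\mathsf Y$ with $13\nu$ rows whose $g$th block column is $\mathsf Y_g$ moved down by $o_g$ rows. Now multiply
\begin{itemize}
\item the entry $(i,j)$ of $\mathsf X$ in band $g'$ by $\lambda^{2o_{g'}(j-i)-o_{g'}^2}$,
\item row $j$ of the $g$th block column of $\mathsf Y$ by $\lambda^{-2o_gj}$,
\item row $i$ of the $g$th block column of the resulting product by $\lambda^{2o_gi+o_g^2}$.
\end{itemize}
A term of the $g$th block column that comes from band $g'$ carries $\lambda$ to the power
\[
 (j-i-o_g)^2-(j-i-o_{g'})^2 .
\]
For $g'=g$ this is zero, and these terms add up to $\mathsf X_g\mathsf Y_g$. For $g'\ne g$ it is positive, since $|j-i-o_{g'}|<b_{g'}<|j-i-o_g|$. Finally, a product of order $13\nu$ splits into $\cO(1)$ products of order $n$.
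\end{proof}

The scalings in this proof are extreme, and an implementation would form the small products directly. In either case it suffices to count batches. A single product of order $\cO(n)$ is a batch.

\section{The band structure of perturbed matrices}\label{sec:band}

\subsection{Cells}
We measure bandwidth by the spectrum of $D$,
\[
 w(M)=\max\{|d_i-d_j|:\ M_{ij}\ne0\},\qquad w(0)=0 .
\]
Given $\sigma>0$, tile $\C$ by the squares $c_q+\sigma[-\frac12,\frac12)^2$ with centers $c_q=\sigma q$, $q\in\Z+\ii\Z$. A \emph{cell} is an index $q$ whose square contains some $d_j$. The distance $\rho(q,r)$ of two cells is the maximum norm of $q-r$, regarded as a point of $\Z^2$. Put
\[
 I_q=\{j:\ d_j\text{ lies in square }q\},\qquad J_q=\bigcup_{\rho(q,r)\le1}I_r,\qquad n_q=|J_q| .
\]
Every index lies in at most nine sets $J_q$, so $\sum_qn_q\le9n$. Moreover,
\begin{equation}\label{eq:margin}
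 i\in I_q,\quad |d_j-d_i|\le\sigma\qquad\Longrightarrow\qquad j\in J_q .
\end{equation}
Let $\Pi_q$ be the coordinate projector onto $I_q$, and let $\iota_q$ be the $n\times n_q$ matrix formed by the columns of the identity with index in $J_q$.

For arbitrary $n_q\times n_r$ blocks $M_{qr}$ we have
\begin{equation}\label{eq:schur}
 \Big\|\sum_{q,r}\iota_qM_{qr}\iota_r^T\Big\|\le9\max\Big\{\max_q\sum_r\|M_{qr}\|,\ \max_r\sum_q\|M_{qr}\|\Big\}.
\end{equation}
Indeed, the sum equals $U(M_{qr})U^T$, where $U$ is the block row of all $\iota_q$. The block matrix $(M_{qr})$ is bounded by the maximum on the right, by Schur's test. Since $\|U\|_1=1$ and $\|U\|_\infty\le9$, interpolation gives $\|U\|\,\|U^T\|\le9$.

We call a pair of cells \emph{far} if $\rho(q,r)\ge16$, and we split any matrix $F$ as
\[
 F^{\near}=\sum_{\rho(q,r)\le15}\Pi_qF\Pi_r,\qquad F^{\far}=F-F^{\near}.
\]
The blocks with a fixed difference $q-r$ have disjoint rows and disjoint columns, so their sum has norm at most $\|F\|$. There are $31^2$ differences, and therefore
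\begin{equation}\label{eq:near}
 \|F^{\near}\|\le961\|F\|,\qquad w(F^{\near})\le16\sqrt2\,\sigma\le32\sigma .
\end{equation}
If $\|N\|\le\sigma/2$, then $D+N$ is nearly scalar on each $J_q$:
\begin{equation}\label{eq:Z}
 \iota_q^T(D+N)\iota_q=c_qI+Z_q,\qquad \|Z_q\|\le\tfrac3{\sqrt2}\sigma+\tfrac12\sigma\le3\sigma .
\end{equation}

\subsection{Inverting the commutator with $D$}
If $M_{ij}=0$ whenever $d_i=d_j$, let $\cK M$ be obtained by dividing each nonzero entry $M_{ij}$ by $d_i-d_j$. Then $[D,\cK M]=M$. The following bound is from \cite{bhatia}. We recall the argument to show that it applies to our norms.

\begin{lemma}\label{lem:K}
There is an absolute constant $\kappa\ge2$ such that $\|\cK M\|\le\kappa\|M\|/\delta$ if $M_{ij}=0$ whenever $|d_i-d_j|<\delta$.
\end{lemma}

\begin{proof}
By scaling, let $\delta=1$. Choose $\chi\in C_c^\infty(\C\setminus\{0\})$ with $\sum_{k\ge0}\chi(2^{-k}z)=1$ for $|z|\ge1$. By Fourier inversion, $\chi(z)/z=\int_\C f(\xi)e^{\ii\re(\bar\xi z)}d\xi$ with $f\in L^1$. Hence
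\[
 \frac1z=\sum_{k\ge0}2^{-k}\int_\C f(\xi)\,e^{\ii2^{-k}\re(\bar\xi z)}\,d\xi,\qquad |z|\ge1 .
\]
Multiplying each $M_{ij}$ by the last exponential at $z=d_i-d_j$ is a similarity with a diagonal unitary matrix, which preserves the norm. Take $\kappa=\max\{2,2\|f\|_{L^1}\}$.
\end{proof}

\subsection{Simultaneous solution of the Sylvester equations}
Quadratic convergence will require inverting the commutator with $D+N$, where $N$ is banded and depends on $B$. A Neumann series based on $\cK$ takes a number of products proportional to $p$ to give $p$ digits. The following construction takes $\cO(\log p)$.

For a far pair $(q,r)$, put $\omega=c_q-c_r$ and $F_{qr}=\iota_q^T\Pi_qF\Pi_r\iota_r$, and consider the local equation
\begin{equation}\label{eq:local}
 \cL_{qr}(Y):=\omega Y+Z_qY-YZ_r=F_{qr}.
\end{equation}
We apply Smith's iteration \cite{smith} and attach the shift $\omega$ to the \emph{smaller} of the two blocks. Start from $G_0=F_{qr}$ and let $k=0,\dots,m-1$. If $n_q\ge n_r$, put
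\begin{equation}\label{eq:smith1}
 W=\omega^{-1}S_p(Z_r/\omega),\quad G_{k+1}=G_k+(-Z_q)^{2^k}G_kW^{2^k},\quad Y_{qr}=G_mW .
\end{equation}
If $n_q<n_r$, put
\begin{equation}\label{eq:smith2}
 W=\omega^{-1}S_p(-Z_q/\omega),\quad G_{k+1}=G_k+W^{2^k}G_kZ_r^{2^k},\quad Y_{qr}=WG_m .
\end{equation}
Finally, let $X=\sum\iota_qY_{qr}\iota_r^T$, where the sum runs over all far pairs.

\begin{proposition}\label{prop:sylv}
The matrix $X$ is computed from $N$ and $F$ with $\cO(m)$ batches and $\cO(mn^2)$ linear operations. If $\|N\|\le\sigma/\kappa$ and $w(N)\le\sigma/p$, then
\begin{equation}\label{eq:sylv}
 \|X\|\le C_1\|F\|/\sigma,\qquad \|[D+N,X]-F^{\far}\|\le C_14^{-p}\|F\|
\end{equation}
with an absolute constant $C_1\ge1$.
\end{proposition}

\begin{proof}
\emph{Cost.} Consider the pairs with $n_q\ge n_r$; the others are symmetric. The powers $(-Z_q)^{2^k}$ do not depend on $r$. They form a block diagonal matrix of order at most $9n$. One product squares this matrix, and one more applies it to the block matrix formed by the $G_k$ of all pairs.

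The remaining products depend on the pair. Those for $W$ and its powers have order $n_r$. A multiplication of an $n_q\times n_r$ matrix by a power of $W$ splits into $\lceil n_q/n_r\rceil$ square products of order $n_r$. Since
\[
 \sum_{n_q\ge n_r}\lceil n_q/n_r\rceil\,n_r^2\le2\sum_{q,r}n_qn_r\le162\,n^2,
\]
each of the $\cO(m)$ multiplications in \eqref{eq:smith1}, taken over all pairs, is one batch. The same sum bounds the linear work per step, including the assembly of $X$.

\emph{Local residuals.} Fix a far pair and write $\rho=\rho(q,r)$, so that $|\omega|\ge\rho\sigma\ge16\sigma$. In case \eqref{eq:smith1}, the bound \eqref{eq:Z} gives $\|Z_q\|\,\|W\|\le3/(\rho-3)\le4/\rho$. Hence $G_m=\sum_{j<p}(-Z_q)^jF_{qr}W^j$ has norm at most $\frac43\|F\|$. By \eqref{eq:neumann},
\[
 \cL_{qr}(Y_{qr})=G_mW(\omega I-Z_r)+Z_qG_mW=F_{qr}-(-Z_q)^pF_{qr}W^p-G_m(Z_r/\omega)^p .
\]
Case \eqref{eq:smith2} is the mirror image. In both cases,
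\begin{equation}\label{eq:res}
 \|\cL_{qr}(Y_{qr})-F_{qr}\|\le3(4/\rho)^p\|F\|,\qquad
 \|\cL_{qr}^{-1}\|\le\frac1{|\omega|-6\sigma}\le\frac2{|\omega|}.
\end{equation}

\emph{A comparison solution.} The bound $\cO(\|F\|/|\omega|)$ for $Y_{qr}$ is not summable over the plane, so we compare $X$ with a series that can be estimated globally. This series is not computed. Put
\[
 \cT M=-[N,\cK M],\qquad X^\circ(M)=\cK\sum_{k<p}\cT^kM .
\]
Since $[D+N,\cK M]=M-\cT M$, we have
\begin{equation}\label{eq:comp}
 [D+N,X^\circ(M)]=M-\cT^pM .
\end{equation}
Take $M=\Pi_qF\Pi_r$. By \eqref{eq:margin} and $p\,w(N)\le\sigma$, the matrices $\cT^kM$ with $k\le p$ are supported in $J_q\times J_r$, where $|d_i-d_j|\ge(\rho-3)\sigma$. So they are well defined, and Lemma~\ref{lem:K} gives
\[
 \|\cT^kM\|\le\Big(\frac2{\rho-3}\Big)^k\|F\|\le(4/\rho)^k\|F\| .
\]
In particular $X^\circ(M)=\iota_qY^\circ_{qr}\iota_r^T$ for some block $Y^\circ_{qr}$. Restricting \eqref{eq:comp} to $J_q\times J_r$ gives $\|\cL_{qr}(Y^\circ_{qr})-F_{qr}\|\le(4/\rho)^p\|F\|$. By \eqref{eq:res}, the difference $\Delta_{qr}=Y_{qr}-Y^\circ_{qr}$ satisfies
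\begin{equation}\label{eq:delta}
 \|\Delta_{qr}\|\le8(4/\rho)^p\|F\|/|\omega| .
\end{equation}

\emph{Summation.} By linearity, $X=X^\circ(F^{\far})+\Delta$ with $\Delta=\sum\iota_q\Delta_{qr}\iota_r^T$. For $k\le p$, the matrix $\cT^kF^{\far}$ is supported where $|d_i-d_j|\ge13\sigma$. Lemma~\ref{lem:K} gives $\|\cT^kF^{\far}\|\le4^{-k}\|F^{\far}\|$. By \eqref{eq:near} and \eqref{eq:comp}, the matrix $X^\circ(F^{\far})$ thus satisfies both bounds in \eqref{eq:sylv}.

It remains to estimate $\Delta$. There are at most $8\rho$ cells at distance $\rho$ from a given cell, and since $p\ge4$,
\[
 \sum_{\rho\ge16}8\rho\,(4/\rho)^p\le4^{4-p}\sum_{\rho\ge16}8\rho\,(4/\rho)^4=\cO(4^{-p}).
\]
Hence \eqref{eq:schur} and \eqref{eq:delta} give $\|\Delta\|=\cO(4^{-p}\|F\|/\sigma)$, and so $\|[N,\Delta]\|=\cO(4^{-p}\|F\|)$. With $D_q=\iota_q^TD\iota_q$ we have
\[
 [D,\Delta]=\sum\iota_q(D_q\Delta_{qr}-\Delta_{qr}D_r)\iota_r^T .
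\]
The blocks have norm at most $(|\omega|+6\sigma)\|\Delta_{qr}\|\le16(4/\rho)^p\|F\|$. A second use of \eqref{eq:schur} gives $\|[D,\Delta]\|=\cO(4^{-p}\|F\|)$.
\end{proof}

\section{Processed methods for scaling and squaring}\label{sec:proc}

\subsection{The processor}
We write the current matrix as $D+N_k+F_k$, with $N_k$ banded and $F_k$ small. In each step the near part of $F_k$ is moved into $N_k$, and the far part is removed by a similarity transformation. The band grows in the process, so we enlarge the cells from step to step:
\[
 \sigma_k=\tfrac13(32p)^{k-m},\qquad k=0,\dots,m .
\]
Start with $N_0=0$ and $F_0=B$. For $k=0,\dots,m-1$, use cells of side $\sigma_k$, let $X_k$ be the matrix of Proposition~\ref{prop:sylv} for $N_k$ and $F_k$, and put
\begin{equation}\label{eq:newton}
 N_{k+1}=N_k+F_k^{\near},\qquad H_k=X_kF_k^{\near}-F_kX_k,\qquad F_{k+1}=S_p(X_k)H_k .
\end{equation}
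The results are $N=N_m$ and $P=(I-X_0)(I-X_1)\cdots(I-X_{m-1})$.

\begin{theorem}\label{thm:proc}
The matrices $P$ and $N$ are computed with $\cO(m^2)$ batches. There is an absolute constant $0<\eta\le1$ such that, for every diagonal $D$ and every $B$ with
\begin{equation}\label{eq:small}
 \|B\|\le\varepsilon_m:=\eta\sigma_0=\tfrac\eta3\,2^{-m(m+5)},
\end{equation}
we have $\|P-I\|\le\frac14$, $\|N\|\le\frac16$, $w(N)\le\frac1{3p}$ and
\[
 P^{-1}(D+B)P=D+N+E,\qquad\|E\|\le2^{-p}.
\]
\end{theorem}

\begin{proof}
Each of the $m$ steps takes $\cO(m)$ batches. Let $\eta\le2^{-12}/\max\{C_1,\kappa\}$ and put $f_k=\eta\sigma_02^{1-2^k}$, so that $\sum_kf_k\le2\eta\sigma_0$. We claim that
\begin{equation}\label{eq:ind}
 \|F_k\|\le f_k,\qquad \|N_k\|\le961\sum_{j<k}f_j\le\sigma_0/\kappa,\qquad w(N_k)\le\sigma_k/p .
\end{equation}
This holds for $k=0$. If it holds for some $k<m$, then Proposition~\ref{prop:sylv} applies and gives $\|X_k\|\le C_1f_k/\sigma_0\le2^{-12}$. By \eqref{eq:near}, $\|H_k\|\le2^{10}\|X_k\|f_k$. Therefore
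\[
 \|F_{k+1}\|\le2^{11}C_1f_k^2/\sigma_0=2^{12}C_1\eta\,f_{k+1}\le f_{k+1}.
\]
The other two bounds follow from \eqref{eq:near}, because $32\sigma_k=\sigma_{k+1}/p$. This proves \eqref{eq:ind}, and the case $k=m$ gives the assertions on $N$. Also $\sum_k\|X_k\|\le2C_1\eta\le2^{-11}$. So $P$, and every product of consecutive factors of $P$, is within $\frac14$ of $I$.

Put $A_k=D+N_k+F_k$ and $R_k=[D+N_k,X_k]-F_k^{\far}$. Multiplying out and using \eqref{eq:neumann}, we find
\begin{align*}
 A_k(I-X_k)&=(I-X_k)(D+N_{k+1})+H_k-R_k\\
 &=(I-X_k)A_{k+1}+E_k,\qquad E_k=X_k^pH_k-R_k .
\end{align*}
By \eqref{eq:sylv}, $\|E_k\|\le(1+C_1)4^{-p}f_k$. Iterating the identity gives
\[
 (D+B)P=P(D+N+F_m)+\sum_{k<m}\ \prod_{j<k}(I-X_j)\ E_k\prod_{k<j<m}(I-X_j).
\]
Since $f_m\le\eta2^{-p}$, we obtain $\|E\|=\cO(\eta2^{-p})$. This is at most $2^{-p}$ if $\eta$ is small enough.
\end{proof}

No separation of the $d_j$ has been assumed. Condition \eqref{eq:small} will be met by scaling, at the price of $\cO(m^2)$ squarings beyond $\log_2\beta$.

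\subsection{The kernel}
The local exponentials are provided by the following version of Ahrendt's bound \cite{ahrendt}. We need it without divisions and for nonnormal matrices, and we give a proof in the appendix.

\begin{lemma}\label{lem:scalar}
There is a polynomial $\mathsf E_p$ that can be evaluated with $\cO(m^2)$ multiplications and additions and satisfies $\|\mathsf E_p(Z)-e^Z\|\le2^{-p}$ for every square matrix $Z$ with $\|Z\|\le1$.
\end{lemma}

Let $N$ be as in Theorem~\ref{thm:proc} and take cells of side $\sigma=\frac13$. Then $\|Z_q\|\le1$ in \eqref{eq:Z}. We compute the columns with index in $I_q$ from the block on $J_q$ alone:
\begin{equation}\label{eq:kernel}
 K=\sum_qe^{c_q}\,\iota_q\,\mathsf E_p(Z_q)\,\iota_q^T\Pi_q .
\end{equation}
This takes $\cO(m^2)$ batches, since $\sum_qn_q^2\le81n^2$.

\begin{lemma}\label{lem:kernel}
If $\mu(D)\le0$, $\|N\|\le\frac16$ and $w(N)\le\frac1{3p}$, then $\|K-e^{D+N}\|\le10\cdot2^{-p}$.
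\end{lemma}

\begin{proof}
The $k$th term of the Dyson series of $e^{D+N}$ is the integral of
\begin{equation}\label{eq:dyson}
 e^{t_0D}Ne^{t_1D}\cdots Ne^{t_kD}
\end{equation}
over the simplex $t_j\ge0$, $\sum t_j=1$. Its norm is at most $6^{-k}/k!$. The same holds for $e^{c_q}e^{Z_q}$, with $D$ and $N$ restricted to $J_q$.

Multiply \eqref{eq:dyson} on the right by $\Pi_q$ and evaluate from right to left. If $k\le p$, then by \eqref{eq:margin} all partial products have their nonzero rows in $J_q$. The restriction to $J_q$ therefore changes nothing. So the series of $e^{D+N}$ and of $K'=\sum_qe^{c_q}\iota_qe^{Z_q}\iota_q^T\Pi_q$ agree up to order $p$. Since $\iota_q^T\Pi_q=(\iota_q^T\Pi_q\iota_q)\iota_q^T$, the bound \eqref{eq:schur} applies and gives
\[
 \|K'-e^{D+N}\|\le(9+1)\sum_{k>p}6^{-k}/k!\le2^{-p}.
\]
Every cell has $\re c_q\le0$, so $\|K-K'\|\le9\cdot2^{-p}$ by Lemma~\ref{lem:scalar} and \eqref{eq:schur}.
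\end{proof}

\section{Error analysis}\label{sec:error}

\subsection{Error propagation and the choice of parameters}
We now combine the two constructions.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Subtracting $\mu(D)I$ from $D$ only rescales \eqref{eq:goal}, so assume $\mu(D)=0$. For $m\ge2$ put
\[
 s=\lceil\log_2(\beta/\varepsilon_m)\rceil=\log_2\beta+m^2+5m+\cO(1),\qquad h=2^{-s}.
\]
Apply Theorem~\ref{thm:proc} and \eqref{eq:kernel} to $hD$ and $hB$, and compute
\[
 Y=P\,K\,S_p(I-P).
\]
We have $e^{hA}=Pe^{hD+N+E}P^{-1}$. By variation of constants,
\[
 \|e^{hD+N+E}-e^{hD+N}\|\le\|E\|e^{\|N\|+\|E\|}\le2\cdot2^{-p}.
\]
Also $\|S_p(I-P)-P^{-1}\|\le\frac434^{-p}$. With Lemma~\ref{lem:kernel} it follows that $\|Y-e^{hA}\|\le C_22^{-p}$ for an absolute constant $C_2$. The Dyson series gives $\|e^{hA}\|\ge\|e^{hD}\|-(e^{h\beta}-1)\ge\frac12$.

Choose the least $m\ge2$ such that $2^m\ge s+\log_2(4C_2/u)$. The right side is $L+m^2+5m+\cO(1)$, so $m\le\log_2L+\cO(1)$. With this choice,
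\[
 \|Y-e^{hA}\|\le\tfrac12hu\,\|e^{hA}\| .
\]
After $s$ squarings,
\begin{equation}\label{eq:global}
 \|Y^{2^s}-e^A\|\le\|e^{hA}\|^{2^s}\Big(\big(1+\tfrac12hu\big)^{2^s}-1\Big)\le(e^{u/2}-1)\,e^{\mu(A)}\le\tfrac34u\,e^{\mu(A)} .
\end{equation}

The computation consists of $\cO(m^2)$ batches and $s$ squarings of order $n$. Replace each batch as in Lemma~\ref{lem:batch}. As $\lambda\to0$, the output converges to $Y^{2^s}$ uniformly on the compact set $\|B\|\le\beta$. On this set $e^{\mu(A)}\ge e^{-\beta}$, so \eqref{eq:global} implies \eqref{eq:goal} for small $\lambda$. The number of products is $s+\cO(m^2)=\log_2\beta+\cO((\log_2L)^2)$.
\end{proof}

Apart from the initial shift, $D$ enters the algorithm only through the cells, the offsets $d_j-c_q$, the numbers $1/(c_q-c_r)$ and at most $n$ scalar exponentials $e^{c_q}$. No matrix is ever multiplied by $D$.

\subsection{Other dominant parts}
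If $D=V\Lambda V^{-1}$ with $\Lambda$ diagonal, the upper bound applies to $\Lambda+V^{-1}BV$. The error and $\mu$ are then measured in the norm $\|V^{-1}(\cdot)V\|$, and $\beta$ is multiplied by at most $\|V\|\,\|V^{-1}\|$. The change of basis takes at most four products. In the spectral norm, the upper bound therefore holds for every normal $D$ whose eigenvectors are given.

The coupled oscillators considered in \cite{bbs} are covered as well. Let $\Omega\ge0$ be diagonal, let $\|Q\|_2\le\tau^2$ with $\tau\ge1$, and put $T=\diag(\Omega+\tau I,I)$. Then
\[
 T\begin{pmatrix}0&I\\-\Omega^2-Q&0\end{pmatrix}T^{-1}
 =\begin{pmatrix}0&\Omega\\-\Omega&0\end{pmatrix}
 +\begin{pmatrix}0&\tau I\\(\tau\Omega-Q)(\Omega+\tau I)^{-1}&0\end{pmatrix}.
\]
The first term is diagonalized by a sparse unitary matrix, and the second has spectral norm at most $2\tau$. In the norm $\|T(\cdot)T^{-1}\|_2$, the tolerance $u$ is thus reached with $\log_2\tau+\cO((\log\log(\tau/u))^2)$ products, whatever the frequencies.

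\section{Lower bounds}\label{sec:lower}

\subsection{Arbitrary schemes}
The lower bound is the classical degree argument. It remains valid if a whole batch is counted as one product.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
The output of a scheme with $k$ products has degree at most $g=2^k$ in the entries of $B$. Choose $j$ with $\re d_j=\mu(D)$ and take $B=\ii xI$ with $x$ real. By \eqref{eq:goal}, the polynomial $f(x)=e^{-d_j}\Phi(\ii xI)_{jj}$ satisfies
\[
 |f(x)-e^{\ii x}|\le u,\qquad -\beta\le x\le\beta .
\]
Its real part alternates in sign at the multiples of $\pi$. Hence $g\ge\max\{1,2\lfloor\beta/\pi\rfloor\}\ge\beta/\pi$.

Next take the finite difference of order $g+1$ with step $2/(g+1)$ on $[-1,1]$. It annihilates $f$, so
\[
 \Big(2\sin\frac1{g+1}\Big)^{g+1}\le2^{g+1}u .
\]
Thus $\log_2(1/u)\le(g+1)\log_2(2g+2)$. Together with $\beta\le\pi g$ this gives $L\le3g\log_2(4g)$. If $g\le L$, then $\log_2(4g)\le3\log_2L$ because $L\ge2$, and so $L/\log_2L\le9g$. If $g>L$ the last inequality is trivial. We conclude that $\beta+L/\log_2L\le(\pi+9)g\le2^{k+4}$.
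\end{proof}

\subsection{Splitting methods}
When its squarings are written out, every splitting method in \cite{bbs} has the form
\begin{equation}\label{eq:splitting}
 \Psi(B)=e^{a_0D}\prod_{j=1}^M\phi_j\big(\pi_j(\ad_D)B\big)\,e^{a_jD}.
\end{equation}
Here $a_j\in\C$, $\ad_DB=[D,B]$, the $\pi_j$ are polynomials of degree at most $r$, and the $\phi_j$ are analytic at $0$ with $\phi_j(0)=1$, as are the exponential and its Pad\'e approximants. Modified squarings, modified splittings and processed methods in \cite{bbs} all have $r\le4$. A dense product at most doubles the number of factors $\phi_j$. So assembling \eqref{eq:splitting} from its factors takes at least $\log_2M$ products, however partial results are reused.

\begin{theorem}\label{thm:split}
Let $\Theta=2\pi\ii\diag(1,\dots,J)$ and $D=\diag(\Theta,\Theta)$. Suppose that a method \eqref{eq:splitting}, whose coefficients may depend on $D$, satisfies \eqref{eq:goal} in the spectral norm with $\beta=1$ and $u=1/4$. Then
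\[
 \log_2M\ge\log_2\|D\|-\log_2\big(4\pi(r+1)\big).
\]
\end{theorem}

\begin{proof}
Take $B=\left(\begin{smallmatrix}0&G\\0&0\end{smallmatrix}\right)$ with $\|G\|\le1$, so that $\mu(D+B)\le\frac12$. Write $\theta_a=2\pi\ii a$ and let $\circ$ denote the entrywise product. The upper right block of $e^{D+B}$ is $\int_0^1e^{(1-t)\Theta}Ge^{t\Theta}dt=I\circ G$.

All terms of $\Psi(B)$ of degree two or more in $B$ vanish. Its upper right block is therefore $\Gamma\circ G$, where
\[
 \Gamma_{ab}=\sum_{j=1}^M\phi_j'(0)\,e^{(a_0+\dots+a_{j-1})\theta_a}\,\pi_j(\theta_a-\theta_b)\,e^{(a_j+\dots+a_M)\theta_b}.
\]
Each summand is a matrix of rank at most $r+1$, so $\dim\ker\Gamma\ge J-M(r+1)$. Let $G^T$ be the orthogonal projector onto $\ker\Gamma$, and let $\mathbf 1$ be the vector of $J$ ones. Then
\[
 J\,\|(I-\Gamma)\circ G\|\ge\big|\mathbf 1^T\big((I-\Gamma)\circ G\big)\mathbf 1\big|=\big|\operatorname{tr}\big((I-\Gamma)G^T\big)\big|=\dim\ker\Gamma .
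\]
By assumption the norm on the left is at most $\frac14e^{1/2}<\frac12$. Hence $M(r+1)\ge J/2=\|D\|/(4\pi)$.
\end{proof}

For the same matrices and the same tolerance, Theorem~\ref{thm:main} gives a bounded number of products.

\section{Conclusions}\label{sec:concl}
For schemes made of products and linear operations, the cost of $e^{D+B}$ with $D$ diagonal is governed by the perturbation. If $\|B\|\le\beta$ with $\beta\ge1$, it equals $\log_2\beta$ up to an additive term $\cO((\log\log(\beta/u))^2)$, uniformly in $D$ and in the dimension. Splitting methods with commutators of bounded depth keep a term $\log_2\|D\|$ in the worst case.

Three questions remain. The first is whether the square in the additive term can be removed, which includes the scalar case $n=1$. The second is whether the result extends to dominant parts that are far from normal. The third is whether a variant with small constants and a good rounding error behaviour can compete at standard precision.

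\appendix
\section{Matrices of norm at most one}

We prove Lemma~\ref{lem:scalar}. As in Brent's method \cite{brent}, an approximate logarithm is inverted by Newton's iteration. The logarithm is obtained from the classical duplication formulas for theta functions \cite{borwein}. For bounded $p$ a Taylor polynomial suffices, so let $p$ be large. We write $f\approx g$ if $|f-g|\le p^{\cO(1)}e^{-p}$.

\subsection{An approximate logarithm}
For $t>0$ and $v\in\C$ put
\[
 G_t(v)=\sum_{j\in\Z}e^{-tj^2+2jv},\qquad H_t(v)=\sum_{j\in\Z+1/2}e^{-tj^2+2jv}.
\]
Rewriting the double sums over $(j,k)$ in terms of $j+k$ and $j-k$ gives
\[
 G_t(v)^2+H_t(v)^2=G_{t/2}(v)G_{t/2}(0),\qquad 2G_t(v)H_t(v)=H_{t/2}(v)H_{t/2}(0).
\]
The normalized functions $g_t=G_t/G_t(0)$ and $h_t=H_t/H_t(0)$ therefore satisfy
\begin{equation}\label{eq:theta}
 g_{t/2}=\lambda_tg_t^2+(1-\lambda_t)h_t^2,\qquad h_{t/2}=g_th_t,
\end{equation}
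where $\lambda_t=G_t(0)^2/(G_t(0)^2+H_t(0)^2)\in(0,1)$.

Let $|v|\le1/p$. The defining series show that $g_p(v)=1+\cO(e^{-p})$ and $h_p(v)=\cosh v+\cO(e^{-p})$. Poisson's formula,
\[
 G_t(v)=\sqrt{\pi/t}\;e^{v^2/t}\sum_{k\in\Z}e^{-\pi^2k^2/t}e^{2\pi\ii kv/t},
\]
shows that $g_{1/p}(v)\approx e^{pv^2}$.

The recursion \eqref{eq:theta} leads from $t=p$ to $t=1/p$ in $2m$ steps. Let the polynomial $\gamma(y)$ be the first component after these steps when the starting pair is $(1,y)$. Both $\gamma$ and $\gamma'$ can be evaluated with $\cO(m)$ operations, the latter by the product rule.

Each step at most squares the larger modulus of the pair. If this modulus starts at $1+p^{-2}$ or less, it stays below $(1+p^{-2})^{p^2}\le e$. Differences between two such starting pairs then grow by a factor of at most $(2e)^{2m}\le p^5$. Applying this to $(g_p(v),h_p(v))$ and $(1,\cosh v)$ gives $\gamma(\cosh v)\approx e^{pv^2}$ for $|v|\le1/p$. By Cauchy's estimate we may differentiate this relation on the disc of half the radius, and we obtain
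\begin{equation}\label{eq:log}
 v\approx\frac{\sinh v\ \gamma'(\cosh v)}{2p\,\gamma(\cosh v)},\qquad |v|\le\frac1{2p}.
\end{equation}

With $x=e^v$, the hyperbolic functions are $(x\pm x^{-1})/2$. So \eqref{eq:log} involves two reciprocals, those of $x$ and of $\gamma(\cosh v)$. Both numbers are $1+\cO(1/p)$. Replace each reciprocal $1/a$ by $S_p(1-a)$, with an error $\cO(e^{-p})$. These errors are amplified by at most $p^{\cO(1)}$. Indeed, $|\cosh v|\le1+p^{-2}/4$ and $|\gamma|\le e$ on $|y|\le1+p^{-2}$, so $\gamma'$ and $\gamma''$ are bounded by $p^{\cO(1)}$ on $|y|\le1+p^{-2}/2$. The result is a polynomial $\ell$, evaluated with $\cO(m)$ operations, such that
\[
 |\ell(e^v)-v|\le\delta:=p^{C_3}e^{-p}\qquad\text{for }|v|\le\frac1{2p},
\]
with an absolute constant $C_3\ge0$.

\subsection{Inversion}
For $|z|\le1/(4p)$ put $x_0=1$ and $x_{k+1}=x_k(1+z-\ell(x_k))$. Write $x_k=e^{z+\xi_k}$, with $\xi_0=-z$. As long as $|\xi_k|\le1/(4p)$, we have $\xi_{k+1}=\xi_k+\log(1-\xi_k-\delta_k)$ with $|\delta_k|\le\delta$. Hence
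\[
 |\xi_{k+1}|\le\delta+(|\xi_k|+\delta)^2\le|\xi_k|^2+2\delta .
\]
By induction, $|\xi_k|\le\max\{\frac12(2p)^{-2^k},4\delta\}$, and so $|\xi_m|\le4\delta$.

Define $\mathsf E_p(\zeta)=x_m^{8p}$, where $z=\zeta/(8p)$. The $m$ Newton steps and the $m+3$ final squarings take $\cO(m^2)$ operations. For $|\zeta|\le2$ we have $\mathsf E_p(\zeta)=e^{\zeta+8p\xi_m}$, so $|\mathsf E_p(\zeta)-e^\zeta|\le\delta'$ with $\delta'=p^{\cO(1)}e^{-p}$. By Cauchy's estimate, the $j$th Taylor coefficient of the difference is at most $2^{-j}\delta'$. For $\|Z\|\le1$ and large $p$ it follows that $\|\mathsf E_p(Z)-e^Z\|\le2\delta'\le2^{-p}$. \qed

\end{document}
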